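# An elementary derivation of the fourth-order phase transition in the two-dimensional one-component plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Cunden, Maltsev and Mezzadri for the scaled cumulant generating function of the mean radial displacement in the harmonically confined two-dimensional one-component plasma. It holds at every fixed inverse temperature $\beta>0$ and for every real value of the Laplace variable, with error $O(\log N/N)$. The proof uses no energy functional and no large deviation principle for the charge distribution. It rests on the observation that, up to a factor between $1$ and $(N!)^{\beta+1}$, the partition function is a product of $N$ one-dimensional integrals. We also obtain the pointwise logarithmic asymptotics of the probability density, and we recover the change from a disk to an annulus that accompanies the fourth-order transition.

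---

***Introduction.*** The two-dimensional one-component plasma (2D-OCP) consists of $N$ equal charges in the plane that repel each other logarithmically. We write their positions as $z_k=r_ke^{\mathrm i\theta_k}$ and take the charge and the length scale equal to one. In a harmonic trap at inverse temperature $\beta>0$, the canonical measure is

$$
\mathbb P_\beta(z_1,\dots,z_N)=\frac{1}{\mathcal Z_{N,\beta}}\,e^{-\beta H(z_1,\dots,z_N)},\tag{1}
$$

$$
H=-\sum_{j<k}\log|z_k-z_j|+\frac N2\sum_k r_k^2 .\tag{2}
$$

At $\beta=2$ this is the eigenvalue law of the complex Ginibre ensemble.

Cunden, Maltsev and Mezzadri [1] studied the mean radial displacement $\Delta_N=N^{-1}\sum_k r_k$ through its density $\mathcal P_{N,\beta}(x)$ and its Laplace transform $\widehat{\mathcal P}_{N,\beta}(s)=\langle e^{-\beta sN^2\Delta_N}\rangle$. They found the large $N$ limit of $N^{-2}\log\widehat{\mathcal P}_{N,\beta}(s)$ in closed form and discovered that its fourth derivative jumps at $s=0$. Other radial moments were then treated in [2].

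These derivations have two stages. First, the large deviation theory of log-gases [3,4] replaces the partition function by the minimum of an energy functional over probability measures. Second, the minimiser and its energy are found by potential theory [5]. Shorter treatments of the first stage now exist [6–8]. They cover non-radial potentials too, but they still work on a space of measures, must regularise the logarithm, and leave the second stage to be done.

At $\beta=2$ both stages can be avoided. The unordered radii are then distributed as independent variables [9], so the Laplace transform is a product [10], and Laplace's method can be applied to each factor, as Byun, Kang and Seo do for smooth radial potentials [11]. For even integer $\beta$, Dubach [12] proved a conditional form of this independence.

In this paper we show that the product argument works for all $\beta>0$. Exact factorisation is not needed, because a power of $N!$ is invisible on the scale $e^{N^2}$. It is enough to have the two-sided bound (12) below, whose ingredients are classical. Comparing a Vandermonde determinant with a product of norms of monic polynomials goes back to Fekete [13]. Our upper bound is a crude form of an inequality of Remak [14], and Jensen's inequality is a standard source of lower bounds on partition functions [6,7]. Here it is applied to the angles alone, so that no equilibrium measure has to be known in advance. We are not aware of an earlier derivation of the result of [1] along these lines.

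***Results.*** Throughout, $\beta>0$ is fixed and $N\to\infty$. Error terms are uniform for $s$ in compact subsets of $\mathbb R$ and $x$ in compact subsets of $(0,\infty)$. The main statement is the central result of [1], with a rate of convergence.

**Theorem.** *For every $\beta>0$ and $s\in\mathbb R$,*

$$
-\frac1{\beta N^2}\log\widehat{\mathcal P}_{N,\beta}(s)=J(s)+O\!\left(\frac{\log N}{N}\right),\tag{3}
$$

*where*

$$
J(s)=\frac12\operatorname{arsinh}\frac s2-\frac{s^2}4+\frac s{48}\Big[(s^2+10)\sqrt{s^2+4}-|s|^3\Big].\tag{4}
$$

We first record the consequences. The only term of (4) that is not real analytic is $-s|s|^3/48$. Hence $J$ is three times continuously differentiable and $J^{(4)}(0^-)-J^{(4)}(0^+)=1$. This is the *fourth-order phase transition*. The derivative

$$
X(s):=J'(s)=\frac{(s^2+4)^{3/2}-6s-|s|^3}{12}\tag{5}
$$

has $X'<0$ and maps $\mathbb R$ onto $(0,\infty)$, as the integral in (19) below makes evident. So $J$ is strictly concave, and $X$ has a continuously differentiable inverse $s(x)$.

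The Gärtner–Ellis theorem [15] says the following about real random variables $Y_N$. If $a_N\to\infty$ and $\Lambda(u)=\lim a_N^{-1}\log\langle e^{a_NuY_N}\rangle$ is finite and differentiable on $\mathbb R$, then $Y_N$ satisfies a large deviation principle with speed $a_N$ and rate function $\sup_u[ux-\Lambda(u)]$. Taking $\Lambda(u)=-J(-u)$, we see that $\Delta_N$ satisfies such a principle with speed $\beta N^2$ and rate function

$$
\Psi(x)=\sup_{s\in\mathbb R}\,[J(s)-sx].\tag{6}
$$

For $x>0$ the supremum is attained at $s(x)$. (The infimum printed in the arXiv text of [1] should be read as a supremum.)

A large deviation principle concerns probabilities of sets, whereas [1] writes the limit for the density itself. We prove this stronger form too.

**Complement 1.** *For every $\beta>0$ and $x>0$, the continuous density of $\Delta_N$ satisfies*

$$
-\frac1{\beta N^2}\log\mathcal P_{N,\beta}(x)=\Psi(x)+O\!\left(\frac{\log N}N\right).\tag{7}
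$$

The limiting forms of $\Psi$ follow from $\Psi(J'(s))=J(s)-sJ'(s)$. Indeed, (4) gives

- $J(s)=\frac23s-\frac14s^2+\frac1{12}s^3+O(s^4)$ as $s\to0$;
- $J(s)=\frac12\log s+\frac38+\frac1{6}s^{-2}+O(s^{-4})$ as $s\to+\infty$;
- $J(-s)=-J(s)-s^2/2$ for all $s$.

Both expansions may be differentiated, and therefore

$$
\Psi(x)=\begin{cases}
-\frac12\log(2x)-\frac18+\frac23x^2+O(x^4), & x\to0,\\[1mm]
(x-\frac23)^2+O(|x-\frac23|^3), & x\to\frac23,\\[1mm]
\frac12x^2-\frac12\log x-\frac38+O(x^{-2}), & x\to\infty .
\end{cases}\tag{8}
$$

These are the three regimes of [1], up to the additive constants in the two tails.

The Taylor coefficients of $J$ at $0$ are the values interpreted in [1] as the first three scaled cumulants of $\Delta_N$. For the second and third, that interpretation requires exchanging $N\to\infty$ with differentiation in $s$. The exchange is not proved in [1] and is not claimed here; see [16] for a discussion.

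The last statement describes the change of topology behind the transition.

**Complement 2.** *Fix $\beta>0$ and $s\in\mathbb R$. Either reweight (1) by $e^{-\beta sN^2\Delta_N}$ and normalise, or condition (1) on $\Delta_N=X(s)$. In both cases $\mu_N=N^{-1}\sum_k\delta_{z_k}$ converges weakly, in probability, to*

$$
\mathrm d\mu_s^\star(z)=\frac{2|z|+s}{2\pi|z|}\,\mathbf 1_{\,r_0(s)\le|z|\le R_0(s)}\,\mathrm d^2z,\tag{9}
$$

$$
r_0(s)=\max\{0,-s\},\qquad R_0(s)=\tfrac12\big(\sqrt{s^2+4}-s\big).\tag{10}
$$

The support is a disk for $s\ge0$ and an annulus for $s<0$. Neither complement is used in the proof of the Theorem.

***Derivation.*** Let $V_s(r)=r^2/2+sr$ and $D=\prod_{j<k}(z_k-z_j)=\det(z_j^{k-1})$. For given radii $r=(r_1,\dots,r_N)$, let $A(r)$ be the mean of $|D|^\beta$ over independent uniform angles. Then $\widehat{\mathcal P}_{N,\beta}(s)=\mathcal Z(s)/\mathcal Z(0)$, where

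$$
\mathcal Z(s)=\int_{(0,\infty)^N}A(r)\prod_k e^{-\beta NV_s(r_k)}\,2\pi r_k\,\mathrm dr_k .\tag{11}
$$

*Step 1: factorisation.* Put $M(r)=\prod_k r_k^{\beta(k-1)}$. We claim that

$$
M(r)\ \le\ A(r)\ \le\ (N!)^\beta\sum_{\sigma}M(r_{\sigma(1)},\dots,r_{\sigma(N)}),\tag{12}
$$

where $\sigma$ runs over all permutations. The upper bound holds because the determinant $D$ is a sum of $N!$ monomials, so $|D|$ is at most $N!$ times the largest of their moduli. For the lower bound, recall that the angular mean of $\log|z_k-z_j|$ is $\log\max(r_j,r_k)$, by the mean value property of the logarithm. Jensen's inequality then gives

$$
A(r)\ge\prod_{j<k}\max(r_j,r_k)^\beta\ge\prod_{j<k}r_k^\beta=M(r).
$$

Now insert (12) in (11). By symmetry all permutations give the same integral, and this integral factorises:

$$
1\ \le\ \frac{\mathcal Z(s)}{\prod_{k=1}^N2\pi\int_0^\infty e^{-\beta Nf_k(r)}\,\mathrm dr}\ \le\ (N!)^{\beta+1},\tag{13}
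$$

$$
f_k(r)=\frac{r^2}2+sr-t_k\log r,\qquad t_k=\frac{k-1+1/\beta}{N}.\tag{14}
$$

*Step 2: the one-dimensional integrals.* The minimum of $f_k$ is attained at $\rho_k=\rho(s,t_k)$, where

$$
\rho(s,t)=\tfrac12\big(\sqrt{s^2+4t}-s\big)\tag{15}
$$

is, for $t>0$, the positive root of $r^2+sr=t$. Write $E_k(s)=f_k(\rho_k)$. Since $f_k''\ge1$,

$$
f_k(r)\ge E_k+\tfrac12(r-\rho_k)^2\qquad(r>0).\tag{16}
$$

On $[\rho_k,\rho_k+1/N]$ we have $f_k'(r)\le r+s\le C$, with $C$ independent of $k$ and $N$, and so $f_k\le E_k+C/N$ there. These two bounds give

$$
\frac{e^{-\beta C}}N\le\int_0^\infty e^{-\beta N(f_k(r)-E_k)}\,\mathrm dr\le\sqrt{\frac{2\pi}{\beta N}} .
$$

Together with (13), this yields

$$
\log\mathcal Z(s)=-\beta N\sum_kE_k(s)+O(N\log N).\tag{17}
$$

*Step 3: a Riemann sum.* Because $f_k'(\rho_k)=0$, the chain rule gives $\mathrm dE_k/\mathrm ds=\rho_k$. With $X_N(s)=N^{-1}\sum_k\rho(s,t_k)$, equation (17) becomes

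$$
-\frac1{\beta N^2}\log\widehat{\mathcal P}_{N,\beta}(s)=\int_0^sX_N(u)\,\mathrm du+O\!\left(\frac{\log N}N\right).\tag{18}
$$

For $(k-1)/N<t\le k/N$,

$$
|\rho(s,t_k)-\rho(s,t)|=\frac{2|t_k-t|}{\sqrt{s^2+4t_k}+\sqrt{s^2+4t}}\le\frac{1+1/\beta}{N\sqrt t}.
$$

Hence, uniformly in $s$, the sum $X_N(s)$ differs by $O(1/N)$ from

$$
\int_0^1\frac{\sqrt{s^2+4t}-s}2\,\mathrm dt=\frac{(s^2+4)^{3/2}-|s|^3}{12}-\frac s2=X(s).\tag{19}
$$

The function (4) is the primitive of $X$ that vanishes at $0$. This proves the Theorem. ∎

The source of the transition is visible in (19). The term $|s|^3=(s^2)^{3/2}$ comes from the endpoint $t=0$, that is, from the innermost charges.

*Proof of Complement 1.* We repeat Steps 1 and 2 on the simplex $T=\{r\in(0,\infty)^N:\sum_kr_k=Nx\}$. Its measure $\mathrm d\tau=N\,\mathrm dr_1\cdots\mathrm dr_{N-1}$ is invariant under permutations of all $N$ coordinates. For any $s$,

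$$
\mathcal P_{N,\beta}(x)=\frac{e^{\beta N^2sx}}{\mathcal Z(0)}\int_TA(r)\prod_k2\pi r_k\,e^{-\beta NV_s(r_k)}\,\mathrm d\tau .\tag{20}
$$

The function $X_N$ decreases continuously from $\infty$ to $0$, so we may choose $s=s_N$ with $X_N(s_N)=x$. Then $(\rho_1,\dots,\rho_N)\in T$, and $s_N=s(x)+O(1/N)$ by Step 3. We claim that

$$
\int_Te^{-\beta N\sum_k(f_k(r_k)-E_k)}\,\mathrm d\tau=e^{O(N\log N)}.\tag{21}
$$

For the upper bound, apply (16), discard the term $k=N$, and integrate the remaining Gaussians. For the lower bound, restrict to $r_k\in[\rho_k,\rho_k+N^{-2}]$ for $k<N$. This set has measure at least $N^{-2N}$, and on it $|r_N-\rho_N|\le1/N$. Since $\rho_N\to\rho(s(x),1)>0$, for large $N$ the set lies in $T$ and $f_N'$ is bounded between $r_N$ and $\rho_N$. On this set we therefore have $\sum_k(f_k(r_k)-E_k)=O(1/N)$, which proves (21).

By (12), (17) and (21), the integral in (20) equals $\mathcal Z(s_N)e^{O(N\log N)}$. The Theorem now gives

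$$
-\frac1{\beta N^2}\log\mathcal P_{N,\beta}(x)=J(s_N)-s_Nx+O\!\left(\frac{\log N}N\right),
$$

and (7) follows. ∎

***The integrable case $\beta=2$.*** The monomials of $D$ are orthogonal with respect to the angles. At $\beta=2$ this gives $A(r)=\sum_\sigma M(r_{\sigma(1)},\dots,r_{\sigma(N)})$, which is Kostlan's observation [9]. The ratio in (13) is then exactly $N!$. Substituting $u=Nr^2$, we obtain Forrester's formula [10] in the form used in [1]:

$$
\widehat{\mathcal P}_{N,2}(s)=\prod_{k=1}^N\frac1{\Gamma(k)}\int_0^\infty u^{k-1}e^{-u-2s\sqrt{Nu}}\,\mathrm du .\tag{22}
$$

The bound (12) shows how much of this structure survives at other temperatures. Let $\xi_1,\dots,\xi_N$ be independent positive variables with densities proportional to $r^{\beta(k-1)+1}e^{-\beta Nr^2/2}$. Let $F\ge0$ be measurable and symmetric. Applying (12) to the numerator and the denominator of the canonical average gives, for all $N$ and all $\beta>0$,

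$$
(N!)^{-\beta-1}\,\mathbb E F(\xi)\ \le\ \langle F(r)\rangle\ \le\ (N!)^{\beta+1}\,\mathbb E F(\xi).\tag{23}
$$

For large deviations at speed $N^2$, the unordered radii may thus be treated as independent at every fixed temperature.

***Role of the logarithmic interaction.*** Label the charges so that $r_1\le\dots\le r_N$. Under the reweighted measure, their density with respect to $\prod_k\mathrm dr_k\,\mathrm d\theta_k$ is

$$
\frac{N!}{\mathcal Z(s)}\,e^{-\beta N\sum_kf_k(r_k)}\prod_{j<k}\Big|1-\frac{z_j}{z_k}\Big|^\beta .\tag{24}
$$

The repulsion enters twice. Through the term $-t_k\log r$ in $f_k$, the inner charges push the $k$-th charge out to the radius $\rho_k$. The last product does not affect $J$, but it spreads the charges evenly in angle. We now make both statements precise, using a version of the usual regularisation and positivity argument for the logarithmic energy (compare [6,8]).

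*Proof of Complement 2.* For integers $m\ge1$ put

$$
S_m=N+2\operatorname{Re}\sum_{j<k}\Big(\frac{z_j}{z_k}\Big)^m=2m\int_0^\infty\Big|\sum_{j:\,r_j<a}z_j^m\Big|^2\frac{\mathrm da}{a^{2m+1}}\ \ge0 .\tag{25}
$$

The second equality follows by expanding the square. Let $\lambda=e^{-1/N}$. For $|q|\le1$,

$$
|1-\lambda q|^2-\lambda|1-q|^2=(1-\lambda)(1-\lambda|q|^2)\ge0,
$$

and so $\log|1-q|\le\frac1{2N}-\operatorname{Re}\sum_{n\ge1}\lambda^nq^n/n$. Sum this over $q=z_j/z_k$ with $j<k$. All the $S_n$ are nonnegative and $\sum_n\lambda^n/n=O(\log N)$. Hence, for fixed $m$ and $N\ge2m$,

$$
\sum_{j<k}\log\Big|1-\frac{z_j}{z_k}\Big|\le\frac N4+\sum_{n\ge1}\frac{\lambda^n}{2n}(N-S_n)\le O(N\log N)-\frac{S_m}{4m}.\tag{26}
$$

Define

$$
W_m=\frac1N\sum_k(r_k-\rho_k)^2+\frac{S_m}{mN^2}.
$$

By (16), (17) and (26), the density (24) is at most

$$
\exp\Big[O(N\log N)-\frac{\beta N^2}4W_m-\frac{\beta N}4\sum_k(r_k-\rho_k)^2\Big].
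$$

Integrating the Gaussian factor gives, for every $\varepsilon>0$,

$$
\Pr(W_m>\varepsilon)\le e^{-\beta\varepsilon N^2/4+O(N\log N)}.\tag{27}
$$

Thus $W_m\to0$ in probability for each $m$.

Let $g$ be continuously differentiable with compact support in $(0,\infty)$. By the Cauchy–Schwarz inequality,

$$
\frac1N\sum_kg(r_k)=\frac1N\sum_kg(\rho_k)+O(W_1^{1/2})\longrightarrow\int_0^1g(\rho(s,t))\,\mathrm dt
$$

in probability. For $m\ge1$ set $h(r)=r^{-m}g(r)$. The same inequality and (25) give

$$
\frac1N\sum_kg(r_k)e^{\mathrm im\theta_k}=-\frac1N\int_0^\infty h'(a)\sum_{j:\,r_j<a}z_j^m\,\mathrm da=O(W_m^{1/2})\longrightarrow0
$$

in probability. Negative $m$ follow by complex conjugation.

The functions $g(r)e^{\mathrm im\theta}$, $m\in\mathbb Z$, span a dense subspace of $C_0(\mathbb C\setminus\{0\})$. Therefore $\mu_N$ converges vaguely on $\mathbb C\setminus\{0\}$, in probability, to the law of $\rho(s,t)e^{\mathrm i\theta}$ with $(t,\theta)$ uniform on $(0,1)\times(0,2\pi)$. This law has total mass one on $\mathbb C\setminus\{0\}$, so the convergence is weak. The substitution $t=r^2+sr$ identifies the limit with (9), where $r_0(s)=\rho(s,0)$ and $R_0(s)=\rho(s,1)$.

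For the measure conditioned on $\Delta_N=x$, work on $T$ with $s=s_N$, as in the proof of Complement 1. The normalising constant is now estimated by (12) and (21) in place of (17), and (27) follows as before. Since $s_N\to s(x)$, the limit is $\mu^\star_{s(x)}$. ∎

***Conclusions.*** At every fixed $\beta>0$, the generating function (4) follows from the bound (12), an estimate of one-dimensional integrals and a Riemann sum. The fourth-order singularity and the opening of the hole have a common origin in the corner of $\rho(s,0)=\max\{0,-s\}$ at $s=0$.

The bound (12) does not involve the confining potential, so the same reduction is available for other radial traps and for other symmetric functions of the radii, continuous or not. Its cost is the factor $(N!)^{\beta+1}$. This factor hides the terms of order $N\log N$ and below in the free energy, and with them the typical fluctuations of $\Delta_N$, for which finer methods are needed [8,16].
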